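# A short proof of the convergence rates of the NOVELIST estimator of large correlation and covariance matrices and their inverses

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the operator norm rates of Huang & Fryzlewicz (2019) for the NOVELIST estimator, both when $\log p/n\to0$ and when $p/n\to0$. Rescaling the estimator by the true standard deviations lets one deterministic inequality cover correlations and covariances in both regimes, so no concentration result for sample correlations is needed. The probabilistic part is one elementary exponential moment bound, summed over coordinates or averaged over a ball. The proof allows bounded $p$ and any real or data-driven shrinkage intensity, and removes a $\log n$ term. We make explicit the conditions that the original statements leave implicit, and show by example that the statements are false without them.

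**Keywords** covariance regularisation · generalised thresholding · shrinkage · operator norm · sample correlation matrix.

## 1 Introduction

Covariance matrices and their inverses are the input to many multivariate procedures, and their sample versions need regularising when the dimension $p$ is large relative to the sample size $n$. The NOVELIST estimator of Huang & Fryzlewicz (2019) does this by combining the sample correlation matrix linearly with its thresholded version. Their main result, Propositions 1 and 2, gives rates for the resulting estimators of the correlation matrix, the covariance matrix and their inverses.

The earlier work behind this result falls into two classes. The first concerns thresholding. Bickel & Levina (2008) and El Karoui (2008) prove operator norm consistency for sparse matrices, and Rothman et al. (2009) treat generalised thresholding. Cai & Liu (2011) use entry-dependent thresholds, and Shu & Nan (2019) treat correlation matrices under temporal dependence. The shortest argument we know in this class bounds each entry of the error by a multiple of the smaller of the threshold and the true entry (Cai & Zhou, 2012; see also Wainwright, 2019, Section 6.5). We use that device too.

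The second class concerns the sample covariance matrix itself. The usual proof combines Bernstein's inequality with a net of the sphere (Cai et al., 2010; Vershynin, 2018). Zhivotovskiy (2021, Proposition 2) replaces the net by the variational formula for relative entropy, applied to uniform distributions on balls. We borrow his choice of distributions, but need only Jensen's inequality. Liu et al. (2025) also bound norms by averaging moment generating functions.

Joining the two classes takes further work, because for NOVELIST the first is applied to correlations and the second to covariances. One must prove entrywise concentration of the sample correlations, carry the sparse part to the covariance scale, and carry the non-sparse part to the correlation scale. We replace these three steps by a single rescaling of the whole estimator. The proof then consists of two short lemmas and quotes nothing from the covariance estimation literature.

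Section 2 explains the idea and states the results. Section 3 shows that the implicit conditions cannot be dropped, and Section 4 compares the proof with earlier ones. The proofs are in the appendix.

## 2 Method, motivation and properties

### 2.1 Notation and method

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be i.i.d. copies of a centred vector $\boldsymbol X=(X_1,\dots,X_p)^T$, $p\ge2$, with covariance matrix $\Sigma=\{\sigma_{ij}\}$. Put $D=(\operatorname{diag}\Sigma)^{1/2}$ and $R=\{\rho_{ij}\}=D^{-1}\Sigma D^{-1}$. As in the original proof, $\hat\Sigma=n^{-1}\sum_k\boldsymbol X_k\boldsymbol X_k^T$. The matrices $\hat D$ and $\hat R=\{\hat\rho_{ij}\}$ are formed from $\hat\Sigma$ in the same way. The NOVELIST estimators are
$$\hat R^N=(1-\delta)\hat R+\delta\,T(\hat R,\lambda),\qquad \hat\Sigma^N=\hat D\hat R^N\hat D,$$
where $T$ acts on each off-diagonal entry and satisfies
$$T(z,\lambda)=0\ \text{ for }|z|\le\lambda,\qquad |T(z,\lambda)-z|\le\lambda\ \text{ for all }z.\tag{1}$$
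Every generalised thresholding operator satisfies (1). For $0\le q<1$ and $\varepsilon_0>0$, with $0^0=0$, the class of correlation matrices is
$$\mathcal V(q,s_0(p),\varepsilon_0)=\Big\{R:\ \max_i\sum_j|\rho_{ij}|^q\le s_0(p),\ \ \lambda_{\min}(R)\ge\varepsilon_0\Big\}.$$
We write $\tau=\sqrt{\log p/n}$, and $\|\cdot\|$ for the Euclidean and operator norms. The operator norm of a symmetric matrix is at most its largest absolute row sum. In particular, $1\le\|R\|\le\min\{p,s_0(p)\}$ on $\mathcal V$.

### 2.2 Motivation: link to adaptive thresholding

Define
$$\boldsymbol Z=D^{-1}\boldsymbol X,\qquad S=\{s_{ij}\}=D^{-1}\hat\Sigma D^{-1},\qquad H=D^{-1}\hat D=\operatorname{diag}(h_1,\dots,h_p).$$
Then $h_i^2=s_{ii}$ and $S=H\hat RH$. We analyse the single matrix
$$B=(1-\delta)S+\delta U,\qquad\text{where } U=\{u_{ij}\}=H\,T(\hat R,\lambda)\,H.$$
Both estimators are recovered from it:
$$\hat\Sigma^N=DBD,\qquad \hat R^N=H^{-1}BH^{-1}.\tag{2}$$

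Unlike $\hat R$, the matrix $S$ is an i.i.d. average with mean $R$, and $U$ is $S$ thresholded at the levels $\lambda h_ih_j$. The sample variances therefore only move the thresholds, and thresholds matter only up to a constant factor.

Huang & Fryzlewicz (2019, Section 2.1) note that $\hat\Sigma^N$ has an adaptive thresholding form, but do not use it in their proof. Cai & Liu (2011, Remark 3) obtain a correlation estimator by normalising a thresholded covariance estimator, and Heiny (2022, Theorem 2.1) compares $\hat R$ with $S$ when there is no thresholding.

### 2.3 Asymptotic properties of NOVELIST

We state two conditions on which the original proof relies without comment.

* The variances are bounded away from zero and the exponential moment bound is uniform. Both are used in Lemma 1 of Huang & Fryzlewicz (2019).
* The claims about inverses concern rates that tend to zero. This is needed for their formula (37).

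Section 3 shows that neither can be omitted. Below, $0<m\le\sigma_{ii}\le M$ for constants $m$ and $M$, and $\delta$ is any real number, possibly depending on $n$. The $O_p$ statements are uniform over all distributions satisfying the hypotheses.

**Proposition 1** *Suppose that $E\exp(\gamma_0X_j^2)\le K$ for all $j$ and some constants $\gamma_0,K>0$, and that $\log p/n=o(1)$. Let $\lambda=M'\sqrt{\log p/n}$ for a sufficiently large constant $M'$, and put*
$$r=|1-\delta|\,p\sqrt{\log p/n}+|\delta|\,s_0(p)(\log p/n)^{(1-q)/2}.$$
*Then, uniformly on $\mathcal V(q,s_0(p),\varepsilon_0)$,*
$$\|\hat R^N-R\|=O_p(r),\qquad\|\hat\Sigma^N-\Sigma\|=O_p(r).\tag{3}$$
*If $r\to0$, both estimators are positive definite with probability tending to one, and*
$$\|(\hat R^N)^{-1}-R^{-1}\|=O_p(r),\qquad\|(\hat\Sigma^N)^{-1}-\Sigma^{-1}\|=O_p(r).\tag{4}$$

**Proposition 2** *Suppose that $P(|v^T\boldsymbol X|>t)\le\exp(-\kappa t^2/2)$ for some constant $\kappa>0$, all $t>0$ and all unit vectors $v$, and that $p=o(n)$. With $\lambda$ as above, the conclusions of Proposition 1 hold with*
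$$r=|1-\delta|\sqrt{p/n}+|\delta|\,s_0(p)(\log p/n)^{(1-q)/2}.$$

For $\delta\in[0,1]$ these are the original rates, except that $\sqrt{p/n}$ replaces the larger $\sqrt{(p+\log n)/n}$. The dimension need not grow, and $M'$ does not depend on the confidence level.

## 3 Necessity of the implicit conditions

Both examples use hard thresholding with $\delta=1$ and $q=0$, and both apply to the two propositions.

**Example 1** *Variances tending to zero.*

Let $p=\lfloor n^{3/4}\rfloor$ and $\boldsymbol X=\beta\xi$, where $\beta$ is Bernoulli$(1/n)$ and $\xi$ is independent of $\beta$ and uniform on $\{-1,1\}^p$. Then $\Sigma=I/n$ and $R=I\in\mathcal V(0,1,1)$, so $r=\tau$. Also $|X_j|\le1$, and Hoeffding's inequality gives $P(|v^T\boldsymbol X|>t)\le(2/n)e^{-t^2/2}$ for unit $v$. All hypotheses hold except the lower bound on the variances.

With probability $(1-1/n)^{n-1}\ge1/e$, exactly one observation is non-zero; call it $\xi$. Once $\lambda<1$, this gives $\hat R^N=\xi\xi^T$ and $\hat\Sigma^N=\xi\xi^T/n$. Both are singular, and their errors $p-1$ and $(p-1)/n$ are of larger order than $\tau$. Thus all of (3) and (4) fail.

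Replacing $\boldsymbol X$ by $\sqrt n\boldsymbol X$ gives unit variances and finite exponential moments, with the same failure. So the moment bound in Proposition 1 must be uniform.

**Example 2** *A rate that does not tend to zero.*

In Proposition 1, the choice $\delta=0$ with $p>n$ already makes the estimators singular. In fact (4) can fail with $p=o(n)$ and $r$ bounded.

Index the variables by $0,\dots,k$, with $k\ge2$, and let $\boldsymbol X\sim N(0,R)$, where $\rho_{0j}=k^{-1/2}$ and $\rho_{ij}=1/(2k)$ for distinct $i,j\ge1$. The eigenvalues of $R$ are $1-1/(2k)$ and those of
$$\begin{pmatrix}1&1\\1&1+(k-1)/(2k)\end{pmatrix},$$
so they lie in $[1/10,5/2]$. Take $s_0(p)=p=k+1$ and $n=\lfloor M'^2k^2\log p\rfloor$, and let $k\to\infty$. Then $\lambda\ge1/k$, $k\lambda\to1$ and $r\to1/M'$.

By Lemma 1 below, $\max_{i,j}|s_{ij}-\rho_{ij}|\le\lambda/4$ with probability tending to one. On this event, thresholding removes all off-diagonal entries except $\hat\rho_{0j}=\hat\rho_{j0}=k^{-1/2}+O(1/k)$. Hence $\hat R^N$ has the eigenvalue
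$$1-\Big(\sum_{j\ge1}\hat\rho_{0j}^2\Big)^{1/2}=O(k^{-1/2}).$$
Its inverse either does not exist or has norm tending to infinity, whereas $\|R^{-1}\|\le10$. The same is true of $\hat\Sigma^N=H\hat R^NH$.

## 4 Discussion

The original proof refers elsewhere for its concentration and thresholding results. A stricter benchmark is that proof with each step replaced by the shortest argument we know in the literature. Table 1 makes this comparison.

**Table 1** Steps needed to prove both propositions.

| Step | Shortest earlier route | Present proof |
|---|---|---|
| One bilinear form | Bernstein-type bound via Orlicz norms | One power series inequality |
| Supremum over directions | Net, or entropy duality | Jensen's inequality |
| Entries of $\hat R-R$ | Separate concentration lemma | Not needed |
| Rescaling of the sparse part | Separate perturbation bound | Not needed |
| Rescaling to correlations | For the non-sparse part | Once, for the whole estimator |
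| Thresholding and inversion | Entrywise bound, resolvent identity | The same |

The random quantities $a$ and $b$ in Lemma 2 do not involve $\delta$. Hence (3) holds simultaneously for all real $\delta$, and so for any data-driven shrinkage intensity. We make no claim about a cross-validated $\lambda$.

Huang & Fryzlewicz (2019, Section 8) suggest raising all eigenvalues below some $\zeta>0$ to $\zeta$. For the estimators so corrected, (4) holds even without $r\to0$. Indeed, if $\zeta\le\varepsilon_0$ is fixed, the correction moves $\hat R^N$ by at most $\|\hat R^N-R\|$, because $\lambda_{\min}(\hat R^N)\ge\varepsilon_0-\|\hat R^N-R\|$. By the identity in (10), the inverse then has error at most $2\|\hat R^N-R\|/(\zeta\varepsilon_0)$. For $\hat\Sigma^N$, replace $\varepsilon_0$ by $m\varepsilon_0$.

## 5 Appendix

### 5.1 Lemmas and proofs

Put $\eta=\max_{i,j}|s_{ij}-\rho_{ij}|$. The first lemma bounds $\eta$ and $\|S-R\|$. The second is deterministic.

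**Lemma 1** *Let $\gamma,x>0$.*

*(a) If $E\exp(\gamma Z_j^2)\le K$ for all $j$, and $\tau\le1$, then*
$$P\{\gamma\eta>(K+2+x)\tau\}\le2p^{-x}.$$

*(b) If $E\exp\{\gamma(v^T\boldsymbol Z)^2\}\le K$ for all $\|v\|\le1$, and $p\le n$, then*
$$P\{\gamma\|S-R\|>4(K+2+x)\sqrt{p/n}\}\le e^{-xp}.$$

**Proof of Lemma 1:** Let $0<t\le1$ and $W=n\gamma t(S-R)$. Let $u,v$ be signed coordinate vectors in case (a), and vectors in the unit ball in case (b). The variable $Y=\gamma(u^T\boldsymbol Z)(v^T\boldsymbol Z)$ satisfies $|Y|\le\gamma\{(u^T\boldsymbol Z)^2+(v^T\boldsymbol Z)^2\}/2$, so $Ee^{|Y|}\le K$ by convexity. Comparing power series gives $e^{tY}\le1+tY+t^2e^{|Y|}$, whence $Ee^{tY}\le\exp(tEY+Kt^2)$. Since $u^TWv$ is a sum of $n$ independent copies of $t(Y-EY)$,
$$E\exp(u^TWv)\le\exp(Knt^2).\tag{5}$$

(a) Take $t=\tau$ and sum (5) over the $2p^2$ pairs $(\pm e_i,e_j)$. The largest of the exponentials is $p^{\gamma\eta/\tau}$, so $Ep^{\gamma\eta/\tau}\le2p^{K+2}$. Apply Markov's inequality.

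(b) Let $\mu$ be the uniform distribution on the unit ball. For every matrix $W$,
$$\exp(\|W\|/4)\le4^p\iint\exp(u^TWv)\,d\mu(u)\,d\mu(v).\tag{6}$$
To see this, choose $u_0,v_0$ of length $1/2$ with $u_0^TWv_0=\|W\|/4$. The balls of radius $1/2$ about $u_0$ and $v_0$ lie in the unit ball, and their product has measure $4^{-p}$. The mean of $u^TWv$ over this product is $u_0^TWv_0$, so Jensen's inequality on the product gives (6).

Now take $t=\sqrt{p/n}$. By (5) and (6), $E\exp(\|W\|/4)\le4^pe^{Kp}\le e^{(K+2)p}$. Apply Markov's inequality. ■

**Lemma 2** *Let $R\in\mathcal V(q,s_0(p),\varepsilon_0)$, $0<\lambda\le1$ and $\eta\le1/4$. Put*
$$a=\|S-R\|+\eta\|R\|,\qquad b=s_0(p)\lambda^{1-q}+2p\eta\,\mathbb 1(\eta>\lambda/4),\qquad\Delta=|1-\delta|\,a+|\delta|\,b.$$
*Then $\|\hat\Sigma^N-\Sigma\|\le3M\Delta$ and $\|\hat R^N-R\|\le8\Delta$.*

**Proof of Lemma 2:** We first show that
$$\|U-R\|\le3b\qquad\text{and}\qquad\eta\|R\|\le b.\tag{7}$$
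Since $|h_i^2-1|\le\eta$, we have $3/4\le h_ih_j\le5/4$. By (1), $|u_{ij}-s_{ij}|\le\lambda h_ih_j$, so for all $i,j$,
$$|u_{ij}-\rho_{ij}|\le\eta+5\lambda/4.\tag{8}$$
If $\eta>\lambda/4$, this is at most $6\eta$, and (7) follows from the row sum bound and $\|R\|\le p$.

Suppose $\eta\le\lambda/4$. If $|\rho_{ij}|\le\lambda/2$, then $i\ne j$ and $|s_{ij}|\le3\lambda/4\le\lambda h_ih_j$, so $u_{ij}=0$. For the other entries, (8) is at most $3\lambda/2$. In either case,
$$|u_{ij}-\rho_{ij}|\le3\min(|\rho_{ij}|,\lambda)\le3|\rho_{ij}|^q\lambda^{1-q}.$$
Summing along rows, and using $\eta\|R\|\le\lambda s_0(p)$, gives (7).

By (7), the definition of $a$, and $|1-\delta|+|\delta|\ge1$,
$$\|B-R\|\le3\Delta\qquad\text{and}\qquad\eta\|R\|\le\min(a,b)\le\Delta.\tag{9}$$
By (2), $\hat\Sigma^N-\Sigma=D(B-R)D$, which gives the first claim. Also
$$\hat R^N-R=H^{-1}\{(B-R)+(I-H)R+HR(I-H)\}H^{-1}.$$
Here $\|I-H\|\le\eta$, $\|H\|\le2$ and $\|H^{-1}\|^2\le4/3$. By (9), the norm is at most $\frac43(3\Delta+\Delta+2\Delta)=8\Delta$. ■

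**Proof of Proposition 1:** Since $Z_j^2\le X_j^2/m$, Lemma 1(a) applies with $\gamma=m\gamma_0$. Take $M'\ge4(K+3)/\gamma$. Then
$$\eta=O_p(\tau)\qquad\text{and}\qquad P(\eta>\lambda/4)\le2/p.$$
As $\tau\to0$, the hypotheses of Lemma 2 hold with probability tending to one.

The variable $p\eta\,\mathbb 1(\eta>\lambda/4)$ is $O_p(\tau)$. Indeed, given $\alpha>0$, it vanishes with probability at least $1-\alpha$ when $p\ge2/\alpha$, and it is at most $2\eta/\alpha$ otherwise. Since $s_0(p)\ge1$, it follows that $b=O_p(s_0(p)\tau^{1-q})$. Also $a\le2p\eta=O_p(p\tau)$. Lemma 2 now gives (3).

If $A$ and $\hat A$ are symmetric, $\lambda_{\min}(A)\ge\varepsilon>0$ and $\|\hat A-A\|\le\varepsilon/2$, then $\lambda_{\min}(\hat A)\ge\varepsilon/2$ and
$$\|\hat A^{-1}-A^{-1}\|=\|\hat A^{-1}(A-\hat A)A^{-1}\|\le2\varepsilon^{-2}\|\hat A-A\|.\tag{10}$$
When $r\to0$, this applies with probability tending to one to $(\hat R^N,R)$ with $\varepsilon=\varepsilon_0$, and to $(\hat\Sigma^N,\Sigma)$ with $\varepsilon=m\varepsilon_0$. This proves (4). ■

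**Proof of Proposition 2:** Integrating the tail bound gives $E\exp\{\kappa(v^T\boldsymbol X)^2/4\}\le2$ for $\|v\|\le1$. Since $\|D^{-1}\|^2\le1/m$, both parts of Lemma 1 apply with $\gamma=m\kappa/4$ and $K=2$. Only the bound on $a$ in the preceding proof changes. We have $\eta\le\|S-R\|$ and $\gamma\|R\|=\max_{\|v\|=1}E\{\gamma(v^T\boldsymbol Z)^2\}\le K$. Hence, by Lemma 1(b),
$$a\le(1+K/\gamma)\|S-R\|=O_p(\sqrt{p/n}).\qquad■$$
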